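# The Competitive Ratio of *r*CHASE Revisited: A Short Proof by Charging Switches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A microgrid operator must decide when to run a local generator that is costly to start, without knowing future demand. For one fast-responding generator and an oblivious adversary, Hajiesmaili, Chau, Chen, and Huang showed that their randomized algorithm *r*CHASE has competitive ratio $1+2/(4\ln 2-1)\approx 2.128$. This paper gives a short, self-contained proof of that theorem. One telescoping sum writes the cost of the algorithm as a lower bound on the optimum plus a penalty for each switch. Two expectations of the random threshold then bound the penalties. The proof never constructs an optimal schedule, and the guarantee has no additive constant. One-slot instances show that the ratio is exact when the system parameters may vary.

**Keywords:** Microgrids; energy generation scheduling; randomized online algorithm; competitive analysis

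## 1. INTRODUCTION

A microgrid can buy electricity and heat, or it can produce them with a local generator. The cheaper option changes with demand, prices, and renewable output, all of which are hard to predict. Since each start of the generator has a cost, the operator cannot simply take the cheaper option in every time slot.

Lu *et al.* [8] proposed the deterministic algorithm CHASE for this problem. It tracks the cumulative advantage of local generation, clipped to an interval, and switches at the ends of that interval. Its competitive ratio is at most 3. Hajiesmaili *et al.* [5] proposed *r*CHASE, which switches earlier, at random thresholds. Their main theorem [5, Theorem 3] states that its competitive ratio is $1+C$, where

$$C\triangleq\frac{2}{4\ln 2-1}\approx 1.128 .$$

Both algorithms were developed from an explicit optimal offline schedule, described by four types of *critical segments*. This paper shows that their guarantees can be proved without that description.

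**Summary of contributions.**

- We prove the theorem of [5], for the same algorithm and model, from two short lemmas. Let $V$ be the length of the closed path traced by the cumulative advantage. The first lemma shows that the optimum is at least $V/2$, and that the algorithm exceeds the optimum by at most its switch penalties. The second shows that the expected total penalty is at most $CV/2$.
- With one more inequality, we obtain the bound $1+(1-\alpha)C$, where $\alpha\in[0,1]$ is the price ratio of [8]. This bound is tight as the start-up cost tends to infinity. The same argument recovers the bound $3-2\alpha$ for CHASE.

Sec. 2 discusses earlier work. Secs. 3 and 4 state the problem and the algorithm. Sec. 5 contains the proof, Sec. 6 gives the refinement, and Sec. 7 concludes.

## 2. RELATED WORK

| Reference | Algorithm | Ratio | Method of analysis |
|---|---|---|---|
| Azar *et al.* [2] | Two-state work function | 3 | Matching switches with an optimal schedule |
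| Lu *et al.* [8] | CHASE | $3-2\alpha$ | Critical segments and an optimal schedule |
| Zhai *et al.* [9] | A different randomized rule | 2 | Continuous relaxation and a potential function |
| Hajiesmaili *et al.* [5] | *r*CHASE | $1+C$ | Deferred to a technical report |
| This work | *r*CHASE | $1+(1-\alpha)C$ | One telescoping sum and two expectations |

*Table 1: Analyses of on/off scheduling with switching cost.*

**Scheduling in microgrids.** The model, the dispatch rule, and the clipped cumulative advantage come from [8]. The algorithm, its threshold distribution, and its ratio come from [5]. The proof in [5] is deferred to a technical report that we have not been able to consult, and we know of no other proof. Our comparison of methods is therefore limited to the other analyses in Table 1.

**Two-state task systems.** The problem is a metrical task system [4] with two states. Up to a shift, the cumulative advantage is the difference of the two work function values. The closest analysis in spirit is that of Azar, Feige, and Nath [2]. They bound the excess cost of a deterministic work function algorithm by twice the switching cost of an optimal schedule. Since *r*CHASE may switch where the optimum does not, we charge its switches to path length instead.

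Two of our ingredients are standard. The adjusted costs in Sec. 5.1 are an instance of reweighting a shortest-path problem by potentials, as in Johnson [6]. Balancing a random threshold against all stopping points is familiar from randomized ski rental [7].

**Optimal randomized algorithms.** Building on Bansal *et al.* [3], Albers and Quedenfeld [1] and Zhai, Chau, and Chen [9] gave 2-competitive randomized algorithms for problems that include this one. These ratios are better, but they concern other algorithms and do not imply the theorem of [5]. In [9], for example, the probability of being on depends only on the current cumulative advantage. In *r*CHASE it depends on the history.

## 3. ENERGY GENERATION SCHEDULING PROBLEM

### 3.1 System Model

In slot $t=1,\dots,T$, the operator learns the electricity demand $a_t\ge0$, the heat demand $h_t\ge 0$, and the grid price $p_t\in[0,P_{\max}]$. External heat costs $c_g$ per unit.

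There is one generator, with capacity $L>0$ and start-up cost $\beta>0$. While on, it costs $c_m$ per slot and $c_o$ per unit of electricity, and each unit comes with $\eta$ units of heat. All parameters are nonnegative, and $c_o\ge\eta c_g$. As in [5], the generator is fast-responding: it has no ramping limits or minimum on/off periods.

### 3.2 Problem Definition

The least operating cost of slot $t$ with generator status $j\in\{0,1\}$ is

$$\psi_t(j)\triangleq\min_{0\le u\le Lj}\Big\{c_mj+c_ou+p_t[a_t-u]^++c_g[h_t-\eta u]^+\Big\}.\tag{1}$$

The right derivative of this objective is $c_o-p_t\mathbf 1\{u<a_t\}-\eta c_g\mathbf 1\{\eta u<h_t\}$. It is nondecreasing, and it is nonnegative for $u\ge a_t$. A minimizer is therefore

- $u=0$, if $p_t+\eta c_g\le c_o$;
- $u=\min\{h_t/\eta,a_t,Lj\}$, if $p_t<c_o<p_t+\eta c_g$;
- $u=\min\{a_t,Lj\}$, if $c_o\le p_t$.

This is the dispatch that *r*CHASE uses. The microgrid cost minimization problem (MCMP) thus asks for a schedule $y_1,\dots,y_T\in\{0,1\}$, with $y_0=0$, that minimizes

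$$\mathsf{cost}(y)\triangleq\sum_{t=1}^T\Big(\psi_t(y_t)+\beta[y_t-y_{t-1}]^+\Big).$$

Let $\mathsf{OPT}$ be the minimum. The competitive ratio of a randomized algorithm is the least $c$ such that $\mathbb E[\mathsf{cost}(y)]\le c\cdot\mathsf{OPT}$ for all parameters and inputs. The adversary is oblivious, so the input does not depend on the random choices.

From now on we measure all costs in units of $\beta$, so that **a start-up costs 1**.

## 4. OVERVIEW OF THE EXISTING ALGORITHM

The clipped cumulative advantage is defined by $x_0=0$ and

$$x_t\triangleq\min\Big\{1,\max\big\{0,\;x_{t-1}+\psi_t(0)-\psi_t(1)\big\}\Big\}.\tag{2}$$

It depends only on the input. A *threshold* is a random variable $\theta\in(0,1]$ with density $C/(1+z)$ at $z\in(0,1)$, and with the remaining mass $1-C\ln2$ at $1$.

> **Algorithm 1: *r*CHASE [5], for $t=0,1,\dots,T$**
>
> 1. If $x_t\in\{0,1\}$, set $b\leftarrow x_t$ and $y_t\leftarrow b$, and draw a fresh threshold $\theta$.
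> 2. Otherwise, if $|x_t-b|\ge\theta$, set $y_t\leftarrow1-b$.
> 3. Otherwise, set $y_t\leftarrow y_{t-1}$.

This is Algorithm 2 of [5] in the coordinate $x_t=1+\Delta(t)/\beta$. The threshold is $1+\gamma_{\mathsf{on}}/\beta$ when $b=0$ and $-\gamma_{\mathsf{off}}/\beta$ when $b=1$, and both have the distribution above. One variable suffices because each visit to an endpoint redraws one threshold of [5] and resets the other to a value that no interior point triggers. The pseudocode in [5] leaves initialization implicit; we treat $x_0=0$ like any other visit to an endpoint.

The upper bound uses two properties of the threshold:

$$\mathbb E\big[(1+\theta)\mathbf 1\{\theta\le m\}\big]=Cm\quad(0\le m<1),\qquad\qquad \mathbb E[\theta]=\frac C2.\tag{3}$$

The first is immediate from the density. For the second, $\mathbb E[1+\theta]=C+2(1-C\ln2)$, and $2C\ln 2=1+C/2$ by the definition of $C$.

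## 5. COMPETITIVE ANALYSIS

For bookkeeping, set $x_{T+1}=y_{T+1}=0$. The path $x$ then starts and ends at $0$. Denote its length by

$$V\triangleq\sum_{t=1}^{T+1}|x_t-x_{t-1}|.$$

### 5.1 Splitting the Start-up Cost

If a schedule switches at time $t\le T+1$, meaning that $y_t\ne y_{t-1}$, we give that switch the *penalty* $|x_{t-1}-y_{t-1}|$. This is how far the path had moved from the old status before the switch. Let $\mathsf{pen}(y)$ be the total penalty. Define the adjusted slot costs and the sum of their minima by

$$g_t(j)\triangleq\psi_t(j)+j\,(x_t-x_{t-1}),\qquad B\triangleq\sum_{t=1}^T\min\{g_t(0),g_t(1)\}.$$

**LEMMA 1.** *We have $V/2\le B\le\mathsf{OPT}$. Every schedule $y$ produced by rCHASE satisfies $\mathsf{cost}(y)=B+\mathsf{pen}(y)$.*

PROOF. Take any schedule, and let $i,\dots,k$ be a maximal block of slots in which it is on. Split the start-up cost of this block as

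$$1=x_{i-1}+\sum_{t=i}^k(x_t-x_{t-1})+(1-x_k).$$

The outer terms are the penalties for switching on at $i$ and off at $k+1$. The middle terms turn $\psi_t(1)$ into $g_t(1)$. Summing over blocks gives

$$\mathsf{cost}(y)=\sum_{t=1}^Tg_t(y_t)+\mathsf{pen}(y).\tag{4}$$

Penalties are nonnegative, so $\mathsf{OPT}\ge B$.

Next, $g_t(0)-g_t(1)=\big(x_{t-1}+\psi_t(0)-\psi_t(1)\big)-x_t$ is the amount removed by the clipping in (2). It is zero if $0<x_t<1$, nonnegative if $x_t=1$, and nonpositive if $x_t=0$. Since *r*CHASE sets $y_t=x_t$ at the endpoints, it minimizes $g_t$ in every slot. By (4), its cost is $B+\mathsf{pen}(y)$.

Finally, clipping only shortens a step and $\psi_t\ge0$, so $-\psi_t(1)\le x_t-x_{t-1}\le\psi_t(0)$. Hence both $g_t(0)$ and $g_t(1)$ are at least $[x_t-x_{t-1}]^+$. The upward steps of the closed path total $V/2$, and all occur by time $T$. Thus $B\ge V/2$. □

### 5.2 Bounding the Penalties

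**LEMMA 2.** *The schedule of rCHASE satisfies $\mathbb E[\mathsf{pen}(y)]\le CV/2$.*

PROOF. Cut the path at all times when $x_t\in\{0,1\}$. These times are not random. It suffices to show that the expected penalty on each piece is at most $C/2$ times its length.

Let $r<r'$ be consecutive cut times, let $b=x_r=y_r$, and let $\theta$ be the threshold drawn at $r$. If the first switch in $(r,r']$ occurs at $t$, then the threshold had not been reached at $t-1$. Its penalty $|x_{t-1}-b|$ is therefore less than $\theta$. A second switch can occur only at $r'$, where $y_{r'}=x_{r'}$.

- **The piece crosses: $x_{r'}=1-b$.** Its length is at least $1$, and there is exactly one switch. By (3), the expected penalty is at most $\mathbb E[\theta]=C/2$.
- **The piece returns: $x_{r'}=b$.** Let $m<1$ be its greatest distance from $b$, so its length is at least $2m$. If $\theta>m$, there is no switch. Otherwise there are two, with penalties at most $\theta$ and $1$. By (3), the expected penalty is at most $\mathbb E[(1+\theta)\mathbf 1\{\theta\le m\}]=Cm$. □

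### 5.3 The Competitive Ratio

**THEOREM 1** ([5, Theorem 3]). *Against an oblivious adversary, the competitive ratio of rCHASE for MCMP is $1+\frac{2}{4\ln2-1}$.*

PROOF. By Lemmas 1 and 2,

$$\mathbb E[\mathsf{cost}(y)]\le B+CV/2\le(1+C)B\le(1+C)\,\mathsf{OPT}.\tag{5}$$

For tightness, take $T=1$, $c_o=c_m=\eta=h_1=0$, $a_1=L$, and $p_1=\varepsilon/L$ with $0<\varepsilon<1$. Then $\psi_1(1)=0$ and $\psi_1(0)=x_1=\mathsf{OPT}=\varepsilon$. The algorithm pays $1$ with probability $C\ln(1+\varepsilon)$, and pays $\varepsilon$ otherwise. Its ratio is $1+C(1-\varepsilon)\ln(1+\varepsilon)/\varepsilon$, which tends to $1+C$ as $\varepsilon\to0$. □

**Remarks.** The upper bound uses nothing about $\psi_t$ except nonnegativity. The proof also explains the distribution in [5]. Requiring the same bound per unit length for returning pieces of every height $m$ forces a density proportional to $1/(1+z)$. Requiring that rate for crossing pieces as well fixes $C$.

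## 6. DEPENDENCE ON THE SYSTEM PARAMETERS

Following [8], assume $P_{\max}+\eta c_g>0$ and let

$$\alpha\triangleq\frac{c_o+c_m/L}{P_{\max}+\eta c_g}.$$

Only the last step of Lemma 1 has to change to account for this parameter.

**THEOREM 2.** *If $\alpha\le1$, then on every fixed input rCHASE satisfies*

$$\mathbb E[\mathsf{cost}(y)]\le\big(1+(1-\alpha)C\big)\,\mathsf{OPT}.$$

*The factor is tight as $\beta\to\infty$ with the other parameters fixed in their original units.*

PROOF. Let $u\le L$ attain $\psi_t(1)$ in (1), and let $e$ be the accompanying cost of external electricity and heat. Replacing the generator's output by purchases shows that $\psi_t(0)\le(P_{\max}+\eta c_g)u+e$. Hence

$$\alpha\,\psi_t(0)\le(c_o+c_m/L)u+e\le\psi_t(1).\tag{6}$$

On an upward step we have $x_t>0$, so $g_t(1)\le g_t(0)=\psi_t(0)$. Then (6) gives

$$x_t-x_{t-1}=g_t(1)-\psi_t(1)\le(1-\alpha)\,g_t(1)=(1-\alpha)\min\{g_t(0),g_t(1)\}.$$

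The other terms of $B$ are nonnegative, so $V/2\le(1-\alpha)B$. Using this in (5) proves the bound.

For tightness, take one slot with $a_1=L$, $h_1=\eta L$, and $p_1=P_{\max}$. In units of $\beta$, the cost $\varepsilon\triangleq\psi_1(0)$ tends to $0$ as $\beta\to\infty$. Full output costs $\alpha\varepsilon$, so $\psi_1(1)=\alpha\varepsilon$ by (6). For $\varepsilon<1$ we have $\mathsf{OPT}=\varepsilon$ and $x_1=(1-\alpha)\varepsilon$. The ratio is $1+C(1-x_1)\ln(1+x_1)/\varepsilon$, which tends to $1+(1-\alpha)C$. □

**Remark.** CHASE is Algorithm 1 with $\theta\equiv1$, and Lemma 1 applies to it unchanged. Returning pieces have no penalty and crossing pieces have penalty at most $1$. Thus $\mathsf{pen}(y)\le V\le2(1-\alpha)B$, which gives the bound $3-2\alpha$ of [8].

## 7. CONCLUSION AND FUTURE WORK

Once each start-up cost is spread along the path $x$, *r*CHASE makes a cheapest choice in every slot and loses only its switch penalties. Charging these penalties to the length of the path gives its competitive ratio. It would be interesting to see whether the same accounting shortens the analysis of the prediction-aware algorithms in [5, 8], which we have not treated.
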